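\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\po}{\preceq}

\title{Rigidity of Conjugate Projective Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonparametric Bayesian model has projective posteriors if, at every sample size, the posterior of each finite-dimensional marginal parameter can be computed from the marginal data. We study this property for smooth, identifiable marginal models with positive densities and nonsingular Fisher information, under priors with positive continuous densities. The sample spaces are arbitrary standard Borel spaces, and no sufficient statistic is assumed. We prove three results. A real-analytic model with projective posteriors has exponential family marginals and an additive conjugate update, unless in every sufficiently large marginal a scalar parameter locally splits off from all projections. If the projections act irreducibly on the tangent spaces of a marginal of dimension at least two, that marginal is a natural exponential family with an ancillary sample size, and its prior is of Diaconis--Ylvisaker form. If the parameter is a real additive set function of fixed total mass, with open convex marginal parameter spaces, exactly four types of model occur: Gaussian, Dirichlet--multinomial, gamma--Poisson, and inverted Dirichlet--negative multinomial.
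\end{abstract}

\section{Introduction}

Much of the appeal of the Dirichlet process \cite{Ferguson} is that finite-dimensional questions about it require only finite-dimensional computations. To update the masses of the cells of a partition, one counts the observations in those cells and applies Bayes' theorem on a simplex. Orbanz \cite{Orbanz} turned this observation into a general construction. He starts from finite-dimensional exponential families with canonical conjugate priors, and requires the models, priors and sufficient statistics to be compatible with a system of projections. The projective limit is then a conjugate nonparametric model, updated by adding sufficient statistics \cite[Corollary 2]{Orbanz}.

That work leaves two questions. One is whether exponential families are necessary; its closing section suggests that some form of Pitman--Koopman theory may hold for nonparametric models. The other is how many models the construction can produce. The known examples are few, and it is not clear whether this reflects a mathematical obstruction.

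We address both questions by starting from the computational property alone. We say that a model has \emph{projective posteriors} if marginalizing the posterior gives the same result as updating the marginal prior with the marginal data. This condition mentions neither sufficient statistics nor a family of priors. It nonetheless forces both to exist, apart from one explicit obstruction. Each projection imposes a system of linear second-order differential equations on the log-likelihood, and several projections together leave only a finite-dimensional space of solutions.

\subsection{Summary of Results}

All results concern models with projective posteriors which are regular in the sense of Sec.~\ref{sec:notation}.

A product of unrelated one-parameter models always has projective posteriors, so some case must be excluded. In such a product, each projection either retains a given coordinate or leaves it entirely to the conditional model. We call a locally defined scalar function with this property a \emph{split parameter}.
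\begin{enumerate}
\item[(1)] For real-analytic models, split parameters are the only obstruction. If a cofinal set of marginals has none, all marginals are (possibly curved) exponential families. Their sufficient statistics are projective, and the limit model is conjugate with an additive update (Theorem \ref{thm:PK}).
\end{enumerate}
Under a condition on tangent spaces, we also obtain the exact form of likelihood and prior, and smoothness suffices.
\begin{enumerate}
\item[(2)] Suppose a marginal has dimension at least two and the projections act irreducibly on each of its tangent spaces. Then it is a natural exponential family with an ancillary sample size, and its prior has the form of Diaconis and Ylvisaker (Theorem \ref{thm:DY}).
\end{enumerate}
For models indexed by finite partitions, these hypotheses can be verified without knowing the likelihood.
\begin{enumerate}
\item[(3)] Result (1) applies whenever the model is analytic and the parameter is a vector-valued, multi-additive set function of fixed total, whose marginals range over open sets of arrays (Corollary \ref{cor:multi}).
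\item[(4)] If the parameter is a real additive set function of fixed total, and the marginal parameter spaces are open and convex, there are exactly four types of model. Up to location and scale, the prior is a Gaussian, Dirichlet, gamma or inverted Dirichlet process. The data reduce by sufficiency to Gaussian, multinomial, Poisson or negative multinomial observations (Theorem \ref{thm:four}).
\end{enumerate}
In particular, consider priors on probability measures whose marginals have positive continuous densities on the simplices. Among these, only the Dirichlet process has projective posteriors under \emph{any} regular sampling model (Corollary \ref{cor:DP}).

\subsection{Related Work}

The theorem of Pitman and Koopman \cite{Pitman,Koopman} derives an exponential family from a sufficient statistic of bounded dimension. In our results, the existence of such a statistic is part of the conclusion. Lee and Toner \cite{LeeToner} recently derived exponential families from another commutation property, the order invariance of natural gradient updates within a single model.

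The characterizations of conjugate priors closest to ours take the sampling model as given. Diaconis and Ylvisaker \cite{DY} assume an exponential family and linear posterior expectations. Doksum \cite{Doksum} assumes direct draws from a random probability measure, and characterizes the Dirichlet process by the dependence of its posterior on cell counts; see also \cite{Fabius,JLP}. Geiger and Heckerman \cite{GH97,GH02} characterize Dirichlet and Wishart priors by parameter independence under multinomial and Gaussian sampling. Some of these results need less regularity than ours. What we add is that the sampling model is determined along with the prior, and that Theorems \ref{thm:PK} and \ref{thm:DY} hold for general systems of projections.

For a single projection, our condition amounts to a \emph{cut} \cite{BN} with a priori independent parameters, as in \cite{FMR} and in the strong hyper Markov laws of \cite{DL}. Lemma \ref{lem:indep} is a version of this known connection. Within natural exponential families, cuts are studied in \cite{BNK}, and Bar-Lev et al.\ \cite{BarLev} classify the families in which the variance of each coordinate depends only on its mean. The computation of variance functions in App.~\ref{app:four} is close to their work, and the four families it produces are among the simple quadratic families of Casalis \cite{Casalis}. From the theory of differential equations we borrow prolongation \cite{Spencer} and the involutivity of characteristic varieties, in the algebraic form due to Gabber \cite{Gabber}.

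\subsection{Outline}

Sec.~\ref{sec:post} translates projectivity of posteriors into differential equations. Sec.~\ref{sec:suff} derives sufficient statistics and conjugacy from these equations, and Sec.~\ref{sec:irr} treats the irreducible case. Models on partitions are the subject of Sec.~\ref{sec:part}, and Sec.~\ref{sec:ex} gives examples on other index sets. Two proofs are deferred to the appendices.

\subsection{Notation and Assumptions}\label{sec:notation}

Let $(D,\po)$ be a countable directed set. The sample spaces $\cX_I$, $I\in D$, are standard Borel, and form a projective system under measurable maps $f_{JI}:\cX_J\to\cX_I$ for $I\po J$. Each parameter space $\cT_I$ is a nonempty, connected, open subset of a real affine space of finite dimension $m_I\ge0$. These spaces form a projective system under smooth surjective submersions $g_{JI}$, where smooth means $C^\infty$. A \emph{model} consists of probability kernels $P_I(\,\cdot\,|\theta)$ and priors $\Pi_I$ with
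\begin{equation}\label{eq:proj}
f_{JI}P_J(\,\cdot\,|\theta)=P_I(\,\cdot\,|g_{JI}\theta),\qquad g_{JI}\Pi_J=\Pi_I .
\end{equation}
Projective limits carry the index $D$. Observations are conditionally i.i.d.\ given the parameter. The model is \emph{regular} if the following hold for each $I$.
\begin{enumerate}
\item[(R1)] The map $\theta\mapsto P_I(\,\cdot\,|\theta)$ is injective. There are densities $p_I(x|\theta)>0$ with respect to a $\sigma$-finite measure $\nu_I$, measurable in $x$ and smooth in $\theta$. On each compact set of parameters, $p_I$ and its first two derivatives have a $\nu_I$-integrable bound.
\item[(R2)] The Fisher information $G_I(\theta)$ is finite, positive definite and smooth.
\item[(R3)] The prior $\Pi_I$ has a positive continuous Lebesgue density.
\end{enumerate}
A regular model is \emph{analytic} if the maps $g_{JI}$ and $\theta\mapsto p_I(x|\theta)$ are real-analytic. By (R1), the measures $P_I(\,\cdot\,|\theta)$ all have the same null sets, and ``almost every $x$'' refers to these.

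\section{Projective Posteriors}\label{sec:post}

\begin{definition}
A model has \emph{projective posteriors} if, for all $I\po J$, all $n\ge1$ and almost all $(x_1,\dots,x_n)\in\cX_J^n$,
\begin{equation}\label{eq:pp}
g_{JI}\,\Pi_J[\,\cdot\,|x_1,\dots,x_n]=\Pi_I[\,\cdot\,|f_{JI}x_1,\dots,f_{JI}x_n].
\end{equation}
\end{definition}

This is the commutation property described in \cite[Sec.~4.2]{Orbanz}. It is presented there as a consequence of the construction, but it does not follow from \eqref{eq:proj}. For example, if two correlated Gaussian parameters are observed under independent Gaussian noise, the second observation changes the posterior of the first parameter.

\subsection{A Single Projection}

Fix $I\po J$ in a regular model, and write $f=f_{JI}$ and $g=g_{JI}$. We may take $\nu_J$ to be a probability measure and $\nu_I=f\nu_J$, since this changes the densities only by factors free of $\theta$. Define
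\begin{equation}
r(x|\theta):=\frac{p_J(x|\theta)}{p_I(fx|g\theta)},\qquad Q_\theta(dx):=r(x|\theta)\nu_J(dx).
\end{equation}
The denominator is the $\nu_J$-conditional expectation of the numerator given $f$, so $Q_\theta$ is a probability measure. It encodes the conditional law of $X_J$ given $X_I$, and is continuous in $\theta$ for total variation by Scheff\'e's lemma. The pair $(g\theta,Q_\theta)$ determines $P_J(\,\cdot\,|\theta)$, and hence $\theta$.

\begin{lemma}\label{lem:indep}
Let $\Theta\sim\Pi_J$. Then \eqref{eq:pp} holds for all $n$ if and only if $g\Theta$ and $Q_\Theta$ are independent.
\end{lemma}

\begin{proof}
By Bayes' theorem, the density of the left side of \eqref{eq:pp} with respect to the right side is proportional to
\[
c(x_1,\dots,x_n;t)=\E\Bigl[\,\prod_{i}r(x_i|\Theta)\Bigm|g\Theta=t\Bigr].
\]
Thus \eqref{eq:pp} says that $c$ agrees almost everywhere with a function free of $t$. Now $c(\,\cdot\,;t)$ is the $\nu_J^{\otimes n}$-density of $\E[Q_\Theta^{\otimes n}|g\Theta=t]$. So \eqref{eq:pp} holds for all $n$ if and only if all conditional mixed moments of the variables $Q_\Theta(B)$ given $g\Theta$ are constant. These variables are bounded, and their moments determine their joint law.
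\end{proof}

At $\theta\in\cT_J$, define the \emph{vertical} and \emph{horizontal} subspaces of the tangent space by
\[
\cV_I(\theta):=\ker dg_\theta,\qquad
\cH_I(\theta):=\{v:\ \partial_v r(x|\theta)=0\text{ for almost every }x\}.
\]
Both depend only on the sampling model. An \emph{adapted chart} is a chart $(t,z)$ on $\cT_J$ whose image is a product of balls, such that $t=g$ and $\ker dz=\cH_I$.

\begin{lemma}[Local product structure]\label{lem:chart}
Let a regular model have projective posteriors, and let $I\po J$.
\begin{enumerate}
\item $\cH_I$ is the $G_J$-orthogonal complement of $\cV_I$, and each point of $\cT_J$ has an adapted chart.
\item For all $x$ outside a null set, $d\log r(x|\,\cdot\,)$ vanishes on $\cH_I$ throughout $\cT_J$.
\item In each adapted chart, the prior density has the form $a(t)b(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=m_J-m_I=\dim\cV_I$. For vertical $v$ we have $\partial_v\log r=\partial_v\log p_J$. Hence $\cH_I\cap\cV_I=0$ by (R2), and $\cH_I$ has codimension at least $k$.

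Call a measurable set $B\subset\cX_J$ \emph{good} if $r$ and each of its $\theta$-derivatives are bounded on $B\times F$, for every compact $F\subset\cT_J$. Only countably many bounds are involved, so there are good sets of $\nu_J$-measure arbitrarily close to one. Their measurable subsets are good. For good $B$, the function $q_B(\theta)=Q_\theta(B)$ is smooth and can be differentiated under the integral. Therefore $\cH_I(\theta)=\bigcap_B\ker dq_B(\theta)$.

Suppose the codimension exceeds $k$ at some point. Then some $q=(q_{B_1},\dots,q_{B_{k+1}})$ is a submersion near that point. By Lemma \ref{lem:indep}, the law of $q(\Theta)$ equals its conditional law given $g\Theta=t$, for almost every $t$. It is thus carried by $q(g^{-1}t)$ for one fixed $t$. This set is the smooth image of a $k$-dimensional manifold, so it is null in $\R^{k+1}$. Its preimage under a submersion is null as well, which contradicts (R3).

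The codimension is therefore $k$ everywhere. Near any point, $k$ suitable functions $q_B$ serve as the coordinates $z$ of an adapted chart. Statement (2) follows from the definition of $\cH_I$ on a countable dense set of parameters, and from continuity.

For vertical $v$, differentiating $P_J(f^{-1}B|\theta)=P_I(B|g\theta)$ shows that $\E_\theta[\partial_v\log p_J|X_I]=0$. For horizontal $v'$, the score $\partial_{v'}\log p_J$ is a function of $X_I$. Hence $G_J(v,v')=0$, which completes (1).

In an adapted chart, $Q_\theta$ depends only on $z$ by (2); denote it $Q_z$. Let $A$ be a Borel set of $t$-values and $F$ a compact set of $z$-values. Since $(g\theta,Q_\theta)$ determines $\theta$ in all of $\cT_J$,
\[
\{\Theta\in A\times F\}=\{g\Theta\in A\}\cap\bigl\{Q_\Theta\in\{Q_z:z\in F\}\bigr\}.
\]
The set $\{Q_z:z\in F\}$ is compact, hence measurable, and the two events are independent. The prior is thus a product measure on the chart, which gives (3).
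\end{proof}

\subsection{Separable Functions}

We now consider all projections of $\cT_J$ at once, in a regular model with projective posteriors.

\begin{definition}
A continuous function $u$ on $\cT_J$ is \emph{separable} if, for each $I\po J$, every point has an adapted chart in which $u=a(t)+b(z)$. We write $\cL_J$ for the vector space of separable functions modulo constants, and $\cL^\omega_J$ for its subspace of real-analytic functions.
\end{definition}

Two adapted charts differ locally by a change of $z$ alone, so the choice of chart does not matter. A separable function satisfies, in the sense of distributions,
\begin{equation}\label{eq:pde}
\partial_{t_a}\partial_{z_b}u=0\qquad\text{for all $a,b$ and all }I\po J .
\end{equation}
Let $S_J(x)$ denote the function $\log p_J(x|\,\cdot\,)$ modulo constants. By Lemma \ref{lem:chart}(2),
\begin{equation}\label{eq:SinL}
S_J(x)\in\cL_J\qquad\text{for almost every }x .
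\end{equation}

\section{Sufficient Statistics and Conjugacy}\label{sec:suff}

The sampling model $P_J$ is an \emph{exponential family}, possibly curved, if $S_J(x)$ lies in a fixed finite-dimensional space for almost every $x$. Expanding in a basis of that space gives the usual form of the density. We denote the smallest such space by $U_J$. A linear map on $U_J$ which vanishes at almost every $S_J(x)$ is then zero.

\begin{lemma}\label{lem:suff}
In a regular model with projective posteriors, let $P_J$ be an exponential family and $I\po J$. Then $P_I$ is an exponential family, and there is a unique linear surjection $h_{JI}:U_J\to U_I$ with
\begin{equation}\label{eq:h}
h_{JI}\circ S_J=S_I\circ f_{JI}\quad\text{almost everywhere.}
\end{equation}
For each $u\in U_J$, the difference $u-(h_{JI}u)\circ g_{JI}$ is a measurable function of $Q_\theta$. The kernel of $h_{JI}$ consists of those $u\in U_J$ for which $du$ vanishes on $\cH_I$.
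\end{lemma}

\begin{proof}
Consider those $u\in U_J$ for which there is a smooth $u'$ on $\cT_I$ such that $d(u-u'\circ g)$ vanishes on $\cH_I$. The map $g$ is surjective, and $dg$ maps $\cH_I$ onto the tangent space of $\cT_I$. So $u'$ is unique modulo constants, and linear in $u$. For almost every $x$, the function $u=S_J(x)$ qualifies, with $u'=S_I(fx)$. Hence every $u\in U_J$ qualifies, and we set $h_{JI}u:=u'$. This gives \eqref{eq:h} and the description of the kernel. Minimality of $U_J$ and $U_I$ gives uniqueness and $h_{JI}U_J=U_I$.

Write $\bar u=u-u'\circ g$. If $Q_\theta=Q_{\theta'}$, the linear functional $u\mapsto\bar u(\theta)-\bar u(\theta')$ vanishes at almost every $S_J(x)$, so it is zero. Thus $\bar u$ is a function of $Q_\theta$. That function is measurable, because the image of $\{\bar u\le c\}$ under $\theta\mapsto Q_\theta$ is $\sigma$-compact.
\end{proof}

By \eqref{eq:SinL}, a marginal is an exponential family as soon as \eqref{eq:pde} has a finite-dimensional solution space. The following is an evident way for the equations to have many solutions.

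\begin{definition}
In an analytic model with projective posteriors, a \emph{split parameter} at $J$ is a nonconstant analytic function $\tau$ on a connected open set $O\subset\cT_J$ with the following property. For each $I\po J$, either $d\tau$ vanishes on $\cV_I$ throughout $O$, or it vanishes on $\cH_I$ throughout $O$.
\end{definition}

In the first case, $\tau$ is locally a parameter of the law of $X_I$. In the second, it is locally a parameter of the conditional law given $X_I$. Every function of $\tau$ then solves \eqref{eq:pde} on $O$. The next result shows that, when no such $\tau$ exists, the analytic solutions form a finite-dimensional space.

\begin{proposition}[Proof: App.~\ref{app:finite}]\label{prop:finite}
If an analytic model with projective posteriors has no split parameter at $J$, then $\cL_J^\omega$ is finite-dimensional.
\end{proposition}

\begin{theorem}[Exponential family marginals]\label{thm:PK}
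Let an analytic model have projective posteriors. Suppose that for each $I\in D$ there is a $J\succeq I$ without a split parameter.
\begin{enumerate}
\item Every $P_I$ is an exponential family. The spaces $U_I$ form a projective system under the linear maps $h_{JI}$, and the sufficient statistics $S_I$ have an almost surely defined limit $S_D:\cX_D\to U_D$.
\item Let $\mathcal Y$ be the set of $\gamma=(\gamma_I)\in U_D$ such that each $e^{\gamma_I}$ is $\Pi_I$-integrable. For $\gamma\in\mathcal Y$, the probability measures $\Pi_I^\gamma\propto e^{\gamma_I}\Pi_I$ are projective. Their limits $\Pi_D^\gamma$ form a conjugate family which contains $\Pi_D$, with posterior update
\begin{equation}\label{eq:update}
\gamma\ \longmapsto\ \gamma+\sum_{i=1}^nS_D(x_i).
\end{equation}
\item Let $J$ have no split parameter. The priors on $\cT_J$ which have positive analytic densities and satisfy \eqref{eq:pp} for all $I\po J$ and all $n$, under the given sampling models, lie in a single finite-dimensional exponential family.
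\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $J$ has no split parameter, $P_J$ is an exponential family by \eqref{eq:SinL} and Proposition \ref{prop:finite}. Lemma \ref{lem:suff} extends this to all indices. Its uniqueness statement gives $h_{KI}=h_{JI}h_{KJ}$ for $I\po J\po K$. Since $D$ is countable, \eqref{eq:h} defines $S_D$ almost surely.

(2) By Lemma \ref{lem:suff}, $e^{\gamma_J}$ is the product of $e^{\gamma_I}\circ g_{JI}$ and a function of $Q_\theta$. Since $g_{JI}\Theta$ and $Q_\Theta$ are independent under $\Pi_J$, they remain so under $\Pi_J^\gamma$, and $g_{JI}\Pi_J^\gamma=\Pi_I^\gamma$. By Lemma \ref{lem:indep}, the priors $\Pi^\gamma_I$ again have projective posteriors.

Denote the right side of \eqref{eq:update} by $\gamma'$. By Bayes' theorem, $\gamma'\in\mathcal Y$ almost surely, and the posterior of $\Theta_I$ given the data at level $I$ is $\Pi_I^{\gamma'}$. By \eqref{eq:pp}, it is the same given the data at any level $J\succeq I$. Martingale convergence along a cofinal sequence of indices shows that it is also the same given the data in $\cX_D$. The posterior of $\Theta_D$ is therefore $\Pi_D^{\gamma'}$.

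(3) By Lemma \ref{lem:chart}(3), the log-ratio of two such densities lies in $\cL_J^\omega$.
\end{proof}

\section{Irreducible Models}\label{sec:irr}

Theorem \ref{thm:PK} gives no bound on $\dim U_J$, and it describes the conjugate family only relative to the given prior. Both points can be settled if the projections interact strongly enough.

\begin{definition}
The index $J$ is \emph{irreducible at} $\theta\in\cT_J$ if no nonzero proper subspace of the tangent space is invariant under all the $G_J(\theta)$-orthogonal projections onto the spaces $\cV_I(\theta)$, $I\po J$.
\end{definition}

\begin{theorem}[Canonical form]\label{thm:DY}
Let a regular model have projective posteriors, and let $m=m_J\ge2$. Assume that $J$ is irreducible at every point. Alternatively, assume that the model and the density of $\Pi_J$ are analytic and that $J$ is irreducible at one point. Then there are a diffeomorphism $\eta$ of $\cT_J$ onto an open subset of $\R^m$, a smooth function $\psi$ on that subset, and statistics $s:\cX_J\to\R^m$ and $N:\cX_J\to[0,\infty)$ such that
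\begin{equation}\label{eq:canon}
p_J(x|\theta)=p_0(x)\,e^{\langle s(x),\eta\rangle-N(x)\psi(\eta)},\qquad
\Pi_J(d\eta)\propto e^{\langle\gamma,\eta\rangle-\lambda\psi(\eta)}\,d\eta ,
\end{equation}
for almost every $x$ and some $\gamma\in\R^m$, $\lambda\in\R$. The law of $N$ does not depend on $\theta$, and has mean one.
\end{theorem}

The statistic $N$ acts as a sample size, rescaled to mean one. It cannot be omitted, since a random number of observations may always be pooled into one.

\begin{proof}
Write $G=G_J$. Let $\cL$ stand for $\cL_J$ under the first assumption and for $\cL_J^\omega$ under the second. Derivatives $\nabla$ are taken in affine coordinates on $\cT_J$.

\emph{Step 1: $\dim\cL\le m+1$.} Let $J$ be irreducible at $\theta$. Suppose a symmetric bilinear form $B$ satisfies $B(\cH_I,\cV_I)=0$ at $\theta$ for all $I$. The $G$-self-adjoint operator representing $B$ commutes with all the projections, so its eigenspaces are invariant. Hence $B$ is a multiple of $G$. As these conditions on $B$ are linear, finitely many indices $I$ already force this conclusion.

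Let $Y=\partial_{t_a}$ and $Z=\partial_{z_b}$ range over the coordinate fields of adapted charts for those indices. Equation \eqref{eq:pde} reads
\begin{equation}\label{eq:second}
\nabla^2u(Y,Z)=-\nabla u(\nabla_YZ).
\end{equation}
Differentiating along a constant vector $e$ expresses $\nabla^3u(Y,Z,e)$ linearly in $(\nabla u,\nabla^2u)$, with smooth coefficients.

These values determine $\nabla^3u$. Indeed, let $T$ be a symmetric trilinear form at $\theta$ with all $T(Y,Z,e)=0$. Then $T(\cdot,\cdot,e)=\ell(e)G$ for a linear form $\ell$. Given $e$, choose $v\ne0$ orthogonal to $e$, which is possible since $m\ge2$. Then
\[
\ell(e)G(v,v)=T(v,v,e)=\ell(v)G(v,e)=0,
\]
so $T=0$. An injective linear map depending smoothly on $\theta$ has a smooth left inverse nearby. Hence $j=(\nabla u,\nabla^2u)$ satisfies a system $\partial_ij=A_ij$ near $\theta$, with smooth matrices $A_i$.

A distributional solution of such a system is smooth, since local membership in any Sobolev space implies membership in the next. If $j(\theta)=0$, then $j$ vanishes near $\theta$, by uniqueness for linear differential equations along segments. It then vanishes on all of $\cT_J$, by connectedness under the first assumption and by analyticity under the second. So $u\in\cL$ is determined by $j(\theta)$. Finally, if $\nabla u(\theta)=0$, then \eqref{eq:second} makes $\nabla^2u(\theta)$ a multiple of $G$. The bound follows.

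\emph{Step 2: the mean map.} By \eqref{eq:SinL}, $P_J$ is an exponential family with $U:=U_J\subset\cL$. For any $\theta\in\cT_J$, define linear maps on $U$ by
\[
\epsilon_\theta u=\nabla u(\theta),\qquad j_\theta u=(\nabla u(\theta),\nabla^2u(\theta)).
\]
By (R2), $\epsilon_\theta$ has rank $m$. By (R1) and (R2), $j_\theta S_J$ is integrable under $P_J(\,\cdot\,|\theta)$, with mean $(0,-G(\theta))$. Hence $j_\theta$ has rank at least $m+1$. It follows that $U=\cL$, that $\dim U=m+1$, and that every $j_\theta$ is injective.

The mean $\mu(\theta):=\E_\theta S_J\in U$ therefore exists. It is smooth, being the solution of $j_\theta\mu(\theta)=(0,-G(\theta))$, and it spans $\ker\epsilon_\theta$. Differentiating $\epsilon_\theta\mu(\theta)=0$ gives
\begin{equation}\label{eq:dmu}
\epsilon_\theta(d\mu_\theta v)=G(\theta)v .
\end{equation}
So $d\mu_\theta$ is injective, and its image does not contain $\mu(\theta)$.

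\emph{Step 3: the image of $\mu$ lies in a hyperplane.} Let $I\po J$ with $m_I\ge1$, and put $W_I=\ker h_{JI}$. The element $h_{JI}\mu(\theta)=\E_{g\theta}S_I$ depends only on $g\theta$, so $d\mu_\theta\cV_I\subset W_I$. Its Hessian at $g\theta$ is $-G_I\neq0$, so $\mu(\theta)\notin W_I$. Thus $\epsilon_\theta$ maps $W_I$ injectively into the annihilator of $\cH_I$, and $\dim W_I\le\dim\cV_I$. We conclude that
\begin{equation}\label{eq:W}
d\mu_\theta\,\cV_I(\theta)=W_I\qquad\text{for all }\theta .
\end{equation}

At an irreducible point, the spaces $\cV_I$ with $m_I\ge1$ span the tangent space, because a line orthogonal to all of them would be invariant. Under either assumption, they consequently span on a dense set of points. By \eqref{eq:W} and continuity, the image of $d\mu_\theta$ is the fixed hyperplane $W=\sum_IW_I$ for every $\theta$. Since $\cT_J$ is connected and $\mu(\theta)\notin W$, there is a linear functional $\Lambda$ on $U$ with kernel $W$ and $\Lambda\circ\mu\equiv1$.

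\emph{Step 4: the likelihood.} Set $N=\Lambda\circ S_J$, so that $\E_\theta N=1$. For $m_I\ge1$, the functional $\Lambda$ factors through $h_{JI}$, so $N$ is almost surely a function of $X_I$. The $C^1$ functions $\theta\mapsto P_J(N\in B|\theta)$ thus have zero derivative along all these $\cV_I$, and are constant.

Choose a basis $\eta_1,\dots,\eta_m$ of $W$, and $\psi\in U$ with $\Lambda\psi=-1$. Expanding $S_J(x)$ gives the first formula in \eqref{eq:canon}, with $\eta$ and $\psi$ regarded as functions of $\theta$. As $\epsilon_\theta$ is injective on $W$, the map $\eta$ is a local diffeomorphism. If $\eta(\theta)=\eta(\theta')$, the likelihood ratio of $\theta$ and $\theta'$ is a function of $N$. It then equals the likelihood ratio of the two laws of $N$, which is one, and so $\theta=\theta'$. Hence $\eta$ is a global coordinate.

In this coordinate, the score identities give $\E_\theta s=\nabla_\eta\psi$ and $G=\nabla_\eta^2\psi$. Since the law of $N$ is fixed, for small $\delta$ we have
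\begin{equation}\label{eq:laplace}
\E_\eta\bigl[e^{\langle s,\delta\rangle}\bigm|N\bigr]=e^{N(\psi(\eta+\delta)-\psi(\eta))}.
\end{equation}
The product of the left sides for $\delta$ and $-\delta$ is at least one, by the Cauchy--Schwarz inequality. As $\psi$ is locally strictly convex, $N\ge0$ almost surely.

\emph{Step 5: the prior.} Let $m_I\ge1$. A linear change of $\eta$ multiplies $d\eta$ by a constant, so we may assume that $\eta_1,\dots,\eta_k$ span $W_I$, where $k=\dim\cV_I$. In an adapted chart, these functions depend on $z$ alone, and the others have the form $a_i(t)+b_i(z)$. The Jacobian of $(t,z)\mapsto\eta$ is block triangular, and its determinant is a function of $t$ times a function of $z$.

By Lemma \ref{lem:chart}(3), $\log(d\Pi_J/d\eta)$ is therefore a function of $t$ plus a function of $z$. For $m_I=0$ there is nothing to check. So this function lies in $\cL$, which is spanned by $\eta_1,\dots,\eta_m,\psi$.
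\end{proof}

\section{Models on Partitions}\label{sec:part}

Let $\cQ$ be a countably infinite algebra of subsets of a set $V$. Let $D$ consist of the finite partitions of $V$ into nonempty sets in $\cQ$, ordered by refinement. This is the index set used for the Dirichlet process in \cite[Sec.~7.1]{Orbanz}. We specify only the parameter spaces, and leave the sample spaces and the maps $f_{JI}$ arbitrary. For cells $i\ne j$ of $J$, we write $\cV_{ij}$ for the vertical space of the partition obtained by merging them.

\subsection{Multi-Additive Parameters}

A function $\theta:\cQ^k\to\R^d$ which is additive in each argument has as its marginals the arrays $I^k\to\R^d$. Examples are vector measures, covariance functions of random measures, and the block masses of graphons.

\begin{corollary}\label{cor:multi}
Fix $k,d\ge1$ and a total in $\R^d$. Let each $\cT_I$ be open in the affine space of arrays $I^k\to\R^d$ with that total, or let each be open in the corresponding space of symmetric arrays. Let $g_{JI}$ sum over blocks. Then every analytic model with projective posteriors satisfies the conclusions of Theorem \ref{thm:PK}.
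\end{corollary}

\begin{proof}
We show that there is no split parameter if $|J|\ge2k+1$. Suppose $\tau$ is one. At a point where $d\tau\ne0$, let $v\neq0$ be its gradient with respect to $G_J$. For each pair of cells, either $d\tau$ vanishes on $\cV_{ij}$ or $v\in\cV_{ij}$.

Represent $d\tau$ by an array $\alpha$ under the Euclidean pairing, symmetric in the symmetric case. It is not constant. Write $i\sim j$ if $\alpha$ is unchanged whenever $i$ is replaced by $j$ in one position. This is an equivalence relation with at least two classes, and $d\tau$ vanishes on $\cV_{ij}$ exactly if $i\sim j$. Fix $i$ in a smallest class. There are at least $k+1$ cells $j\not\sim i$, and $v\in\cV_{ij}$ for each.

Given a tuple in $J^k$, choose such a $j$ which does not occur in it. Since $v\in\cV_{ij}$, the entries of $v$ sum to zero over the tuples obtained by changing any subset of the occurrences of $i$ into $j$. Induction on the number of occurrences of $i$ gives $v=0$, a contradiction.
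\end{proof}

\subsection{Classification of Additive Parameters}

For $k=d=1$, all models can be listed, and analyticity is not needed. We normalize the total mass to one. Any other value reduces to this by a deterministic shift, since the parameter is not assumed to be positive.

\begin{theorem}[Classification]\label{thm:four}
Let each $\cT_I$ be a convex, relatively open subset of $\{\theta\in\R^I:\sum_i\theta_i=1\}$, and let $g_{JI}$ sum over cells. Suppose a regular model has projective posteriors. Then $\Theta=b+aZ$, with a constant $a\ne0$ and a deterministic additive set function $b$, where $Z$ is one of the four processes below. On partitions $J$ with at least four cells, there are sufficient statistics $(Y,M)$. Here $Y=(Y(A))_A$ is additive under coarsening, and $M\ge0$ is common to all these $J$ and has a law free of the parameter. The law of $Y$ given $M$ and $Z$ is as listed.
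\begin{enumerate}
\item $Z$ is Gaussian with covariance $K/\lambda$, and $Y$ is Gaussian with mean $MZ$ and covariance $MK$. The function $K$ is symmetric and bi-additive, satisfies $K(V,\cdot)=0$, and is positive definite modulo constants on each partition.
\item $Z$ is a Dirichlet process with parameter $\alpha$, and $Y$ is multinomial with $M$ trials and probabilities $Z$.
\item On disjoint sets, the $Z(A)$ are independent gamma variables of shape $\alpha(A)$ and rate $\lambda$. The $Y(A)$ are independent Poisson variables with means $MZ(A)$.
\item $Z$ is a process as in (3) with rate one, divided by an independent gamma variable of shape $\lambda$ and rate one. The vector $Y$ is negative multinomial, with generating function $\E\prod_A y_A^{Y(A)}=(1+\sum_AZ(A)(1-y_A))^{-M}$.
\end{enumerate}
Throughout, $\lambda>0$, and $\alpha$ is finitely additive and positive on nonempty sets. In cases (3) and (4) there is an ultrafilter $\mathcal U$ of $\cQ$, and the description applies to the sets outside $\mathcal U$. The remaining values of $\Theta$ are determined by $\Theta(V)=1$.

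Conversely, each case with data $Y$ and $M=1$ is a regular model with projective posteriors.
\end{theorem}
\noindent(Proof: App.~\ref{app:four}.)

\medskip
The ultrafilter plays the role of a point at infinity, which absorbs the mass needed to balance the total. In this way the list includes gamma processes of infinite mass.

\begin{corollary}[Dirichlet process]\label{cor:DP}
Suppose a prior on probability measures has a positive continuous density on the open simplex $\cT_I$, for each $I\in D$. If it has projective posteriors under some regular sampling model, it is a Dirichlet process. On partitions with at least four cells, the data then reduce by sufficiency to the cell counts of an i.i.d.\ sample from $\Theta$ of ancillary size.
\end{corollary}

\begin{proof}
Only case (2) has bounded parameter spaces. A simplex of dimension at least two is mapped onto itself by $z\mapsto b+az$ only if $a=1$ and $b=0$.
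\end{proof}

\begin{corollary}[Random total mass]
Let the $\cT_I$ be convex and open in $\R^I$, with $g_{JI}$ summing over cells. If a regular model has projective posteriors, then given almost any value of $\Theta(V)$, it is one of the models of Theorem \ref{thm:four} up to a shift.
\end{corollary}

\begin{proof}
For almost every value, restriction to the corresponding slices gives a regular model. Since $\Theta(V)$ is a function of $g_{JI}\Theta$, conditioning on it preserves the independence in Lemma \ref{lem:indep}.
\end{proof}

\section{Examples}\label{sec:ex}

In this section, $D$ consists of the finite subsets of $\mathbb N$, ordered by inclusion.

\begin{example}[Split parameters]
Observe independent Cauchy variables with locations $\theta_i$, under independent standard normal priors. The model is analytic and has projective posteriors, and each $\theta_i$ is a split parameter. The marginals are not exponential families, and every product prior has projective posteriors. The hypothesis of Theorem \ref{thm:PK} can therefore not be dropped.
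\end{example}

\begin{example}[Random functions]
Let $\cT_I\subset\R^I$, with coordinate projections and arbitrary data. Each coordinate axis is a vertical space, so it either lies in a given invariant subspace or is orthogonal to it. Hence $J$ is irreducible at $\theta$ unless $G_J(\theta)$ is block diagonal after a permutation of coordinates. For $|J|\ge2$, a regular model with projective posteriors whose Fisher matrix is nowhere block diagonal must have the form \eqref{eq:canon}.
\end{example}

\begin{example}[Unknown covariance]
Let $X_J$ be centered Gaussian with unknown positive definite covariance $\Sigma$, and let $|J|\ge3$. The Fisher metric identifies the tangent space with the symmetric square of $\R^J$, where $\langle e_i,e_j\rangle=\Sigma_{ij}$. Then $\cH_I$ is spanned by the products $e_ie_j$ with $i,j\in I$.

Take $\Sigma$ with unit variances and all correlations equal to $\rho\in(0,1)$. The lines $\R e_i^2$ are horizontal spaces and pairwise non-orthogonal. So they all lie in a given invariant subspace $F$, after replacing $F$ by $F^\perp$ if necessary. Within $\cH_{\{i,j\}}$, the complement of $e_i^2$ and $e_j^2$ is spanned by
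\[
n_{ij}=e_ie_j-\frac{\rho}{1+\rho^2}(e_i^2+e_j^2),
\]
which must lie in $F$ or in $F^\perp$. For a third index $l$, we have $\langle n_{ij},e_l^2\rangle=\rho^2(1-\rho)^2/(1+\rho^2)\ne0$. Hence $F$ is the whole space.

By Theorem \ref{thm:DY}, a positive analytic prior density with projective posteriors is inverse Wishart. This recovers the analytic case of the characterization in \cite{GH02}, including its restriction to at least three variables.
\end{example}

\section{Discussion}

\subsection{Consequences for New Models}

The construction proposed in \cite{Orbanz} begins with the choice of a sufficient statistic. Under the hypotheses of Theorems \ref{thm:PK} and \ref{thm:DY}, nothing is lost by proceeding in this way, since exponential families are forced, and in the irreducible case so are their canonical priors. For real random measures in the setting of Theorem \ref{thm:four}, the construction has no further examples to offer. A different type of observation cannot give a new prior projective posteriors.

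\subsection{Scope of the Results}

Projectivity of posteriors is different from conjugacy of the limit. Gaussian process regression with a general covariance is conjugate, but violates \eqref{eq:pp}, and our results do not restrict such models. They also do not cover discrete parameter spaces, or likelihoods whose support depends on the parameter. Finally, for $k>1$ or $d>1$, Corollary \ref{cor:multi} reduces the classification of analytic models to a question about exponential families, but we have not carried that classification out.

\appendix

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

Let $m=m_J$, and let $\KK$ be the field of fractions of the ring of real-analytic functions on $\cT_J$. Let $\mathcal A=\KK[\partial_1,\dots,\partial_m]$ be the ring of differential operators, filtered by order. Its associated graded ring is $\KK[\xi_1,\dots,\xi_m]$. We write $\sigma$ for the principal symbol. Commutators induce a Poisson bracket on the graded ring, with $\{\sigma(Y),\sigma(Z)\}=\sigma([Y,Z])$ for vector fields $Y,Z$. We use the following result, stated for cyclic modules.

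\begin{theorem}[Gabber {\cite[Theorem I]{Gabber}}]\label{thm:gabber}
Let $\mathcal A$ be a $\mathbb Q$-algebra with an exhaustive filtration $\mathcal A_0\subset\mathcal A_1\subset\cdots$ whose associated graded ring is commutative and Noetherian. For a left ideal $\cI$, let $\sigma(\cI)$ be the ideal spanned by the principal symbols of its elements. Then the radical of $\sigma(\cI)$ is closed under the Poisson bracket.
\end{theorem}

Each minimal prime $\mathfrak p$ over $\sigma(\cI)$ is then closed under the bracket as well. To see this, choose $c\notin\mathfrak p$ in all the other minimal primes. For $a,b\in\mathfrak p$, the elements $ca$ and $cb$ lie in the radical, and $\{ca,cb\}\equiv c^2\{a,b\}$ modulo $\mathfrak p$. Hence $\{a,b\}\in\mathfrak p$.

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Let $\cI$ be the left ideal of operators which annihilate all analytic separable functions. Let $\mathfrak p$ be a minimal prime over $\sigma(\cI)$, and let $\mathfrak g$ be the set of vector fields over $\KK$ whose symbols lie in $\mathfrak p$. It is a $\KK$-vector space, and by Theorem \ref{thm:gabber} it is closed under Lie brackets.

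Fix $I\po J$, and let $k=\dim\cV_I$. Outside the null set of Lemma \ref{lem:chart}(2), choose $x_1,\dots,x_k$ such that the analytic functions $z_b=\log r(x_b|\,\cdot\,)$ have independent differentials at some point. Together with $t=g_{JI}$, they define adapted charts near every point of a dense open set. The coordinate fields $\partial_{t_a}$ and $\partial_{z_b}$ have coefficients in $\KK$, and on that set they span $\cH_I$ and $\cV_I$, respectively. By \eqref{eq:pde},
\[
\sigma(\partial_{t_a})\,\sigma(\partial_{z_b})\in\mathfrak p\qquad\text{for all }a,b.
\]
Since $\mathfrak p$ is prime, $\mathfrak g$ contains either all the $\partial_{t_a}$ or all the $\partial_{z_b}$.

Suppose $\dim_\KK\mathfrak g<m$. Choose a basis of $\mathfrak g$, and a point at which the basis fields are analytic and independent and their structure coefficients are analytic. By the Frobenius theorem, a connected neighborhood of this point carries a nonconstant analytic function $\tau$ annihilated by the basis. For each $I$, the form $d\tau$ then vanishes on $\cH_I$ or on $\cV_I$. This holds first on a dense subset of the neighborhood, and by continuity on all of it. So $\tau$ is a split parameter, contrary to assumption.

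Every minimal prime therefore contains $\xi_1,\dots,\xi_m$. Consequently $\sigma(\cI)$ contains all monomials of some degree $n$, and each of them is the principal symbol of an element of $\cI$. There are thus $c_{\alpha\beta}\in\KK$ such that all analytic separable functions satisfy
\[
\partial^\alpha u=\sum_{|\beta|<n}c_{\alpha\beta}\,\partial^\beta u,\qquad|\alpha|=n .
\]
Choose a point at which these finitely many coefficients are analytic. If $u$ and its derivatives of order less than $n$ vanish there, repeated differentiation shows that all derivatives vanish, so $u=0$. The solution space is hence finite-dimensional.
\end{proof}

\section{Proof of Theorem \ref{thm:four}}\label{app:four}

Fix $J$ with at least four cells. The tangent space of $\cT_J$ is $\{v\in\R^J:\sum v_i=0\}$, and $\cV_{ij}=\R(e_i-e_j)$.

\medskip\noindent\emph{Step 1: irreducibility.} If $F$ is an invariant subspace, each line $\cV_{ij}$ lies in $F$ or in $F^\perp$. Among $\cV_{ij},\cV_{jk},\cV_{ik}$, two lie on the same side, and the third is in their span. So all the lines lie on the same side. They span the tangent space, and $J$ is irreducible at every point. Theorem \ref{thm:DY} applies, and we use the notation of its proof.

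\medskip\noindent\emph{Step 2: $\theta$ is a mean parameter.} Fix $\theta_0$. By \eqref{eq:W}, every $e_i-e_j$ is an eigenvector of $(d\mu_{\theta_0})^{-1}d\mu_\theta$. The relation $(e_i-e_j)+(e_j-e_k)=e_i-e_k$ forces all eigenvalues to agree. Hence $d\mu_\theta=\phi(\theta)\,d\mu_{\theta_0}$ for a scalar function $\phi$. Symmetry of second derivatives gives $(\partial_v\phi)v'=(\partial_{v'}\phi)v$ for all $v,v'$. So $\phi$ is constant and $\mu$ is affine.

The map $\mu$ extends to a linear isomorphism $\R^J\to U$, by which we identify the two spaces. Then $S_J=(S_i)_{i\in J}$ satisfies $\E_\theta S_i=\theta_i$ and $\sum_iS_i=N$. Let $I\po J$ have at least two cells. By \eqref{eq:W}, $\ker h_{JI}$ is the kernel of summation over the cells of $I$. The cell sums of $S_J$ are thus functions of $X_I$, and their law depends only on $g_{JI}\theta$. If $|I|\ge4$, these sums equal $S_I$, since $h_{JI}$ maps the mean at level $J$ to the mean at level $I$.

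By \eqref{eq:dmu}, the score is $G(\theta)(S_J-N\theta)$. The matrix
\[
C(\theta):=\operatorname{Cov}_\theta(S_J-N\theta)
\]
therefore represents $G^{-1}$. It has zero row sums and is positive definite modulo constants.

Let $E_i$ be the gradient field of $\theta_i$ with respect to $G$, so that $E_i\theta_j=C_{ij}$. In the coordinate $\eta$, we have $G=\nabla_\eta^2\psi$, and $\theta_i$ is affine in $\nabla_\eta\psi$. The fields $E_i$ are thus constant in that coordinate, and they commute. This gives
\begin{equation}\label{eq:comm}
E_iC_{jk}=E_jC_{ik}.
\end{equation}

\medskip\noindent\emph{Step 3: the variance function.} Let $i,j,k$ be distinct. Since $|J|\ge4$, the triple $(\theta_i,\theta_j,\theta_k)$ ranges over an open convex subset of $\R^3$. By Step 2, $C_{ik}=F_{ik}(\theta_i,\theta_k)$ for a smooth function $F_{ik}$, and $C_{ik}+C_{jk}$ depends only on $(\theta_i+\theta_j,\theta_k)$. Therefore
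\[
\partial_1F_{ik}(\theta_i,\theta_k)=\partial_1F_{jk}(\theta_j,\theta_k).
\]
It follows that $F_{ik}$ is affine in its first argument, and by symmetry in its second. Comparing coefficients in the same identity, we find constants $c$, $\omega_i$ and $d_{ij}$ with
\begin{equation}
C_{ij}=-c\,\theta_i\theta_j+\omega_j\theta_i+\omega_i\theta_j+d_{ij}\qquad(i\ne j).
\end{equation}
Put $\beta_i=c\theta_i-\omega_i$. Then $dC_{jk}=-\beta_k\,d\theta_j-\beta_j\,d\theta_k$, and \eqref{eq:comm} becomes
\begin{equation}\label{eq:beta}
\beta_jC_{ik}=\beta_iC_{jk}\qquad(i,j,k\text{ distinct}).
\end{equation}

If $c=0$ and $\omega=0$, then $C$ is constant.

If $c=0$ and $\omega\ne0$, the coefficient of $\theta_i$ in \eqref{eq:beta} gives $\omega_j\omega_k=0$. So $\omega_o\ne0$ for exactly one cell $o$. Taking $j=o$ shows that $C_{ik}=0$ for distinct $i,k\neq o$. The row sums then give $C_{ii}=-\omega_o\theta_i-d_{io}$ for $i\ne o$.

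If $c\ne0$, write $C_{ij}=-\beta_i\beta_j/c+d'_{ij}$. Then \eqref{eq:beta} reads $\beta_jd'_{ik}=\beta_id'_{jk}$, which forces $d'=0$. The sum $\kappa=\sum_i\beta_i$ is constant, and the row sums give $C=(\kappa\operatorname{diag}\beta-\beta\beta^T)/c$. Since $C$ has rank at least three, $\kappa\ne0$. With $\pi=\beta/\kappa$,
\[
C=\frac{\kappa^2}{c}\bigl(\operatorname{diag}\pi-\pi\pi^T\bigr),\qquad\sum_i\pi_i=1 .
\]
The quadratic form $\sum_i\pi_iy_i^2$ takes the value one at $y=(1,\dots,1)$. On the orthogonal complement $\{\sum_i\pi_iy_i=0\}$ of this vector, it is definite with the sign of $c$. By the law of inertia, all $\pi_i$ are positive if $c>0$. If $c<0$, exactly one, say $\pi_o$, is positive, and the others are negative.

Where no cell $o$ has been singled out, choose one arbitrarily. We use the cells $i\ne o$ as coordinates. In each case we can now write $\theta=b+az$ and $C=a^2\rho\,\Sigma(z)$, with $\Sigma$ as in the following table. Here $|z|=\sum_{i\neq o}z_i$, and $b=0$ in the first case.
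\[
\begin{array}{c|c|c|c|c|c}
\text{case}&a&\rho&\Sigma(z)&\zeta_i&\chi\\\hline
(1)\ c=0,\ \omega=0&1&1&K&(K^{-1}z)_i&\tfrac12z^TK^{-1}z\\[2pt]
(2)\ c>0&\kappa/c&c&\operatorname{diag}z-zz^T&\log\frac{z_i}{1-|z|}&-\log(1-|z|)\\[2pt]
(3)\ c=0,\ \omega\ne0&-\omega_o&1&\operatorname{diag}z&\log z_i&|z|\\[2pt]
(4)\ c<0&-\kappa/c&-c&\operatorname{diag}z+zz^T&\log\frac{z_i}{1+|z|}&\log(1+|z|)
\end{array}
\]
Let $\cM$ be the set of those $\theta$ for which $z$ is arbitrary in case (1), in the open simplex in case (2), and in the open positive orthant in cases (3) and (4). We have shown that $\cT_J\subset\cM$.

\medskip\noindent\emph{Step 4: likelihood and prior.} The last two columns satisfy $d\zeta=\Sigma^{-1}dz$ and $d\chi=\langle z,d\zeta\rangle$. Put
\[
Y=\frac{S_J-Nb}{a\rho},\qquad M=\frac N\rho .
\]
The score with respect to $z$ is $\Sigma^{-1}(Y-Mz)$. The log-likelihood is therefore $\langle Y,\zeta\rangle-M\chi$, up to a function of $x$.

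As in \eqref{eq:laplace}, the Laplace transform of $Y$ given $M$ is $e^{M(\chi(\zeta+\delta)-\chi(\zeta))}$ for small $\delta$. This identifies the four conditional laws in the theorem. In case (2), $M$ is an integer, because a power of a Bernoulli Laplace transform is a Laplace transform only for integer exponents.

By dimension, the $\zeta_i$ and $\chi$ span $U$. The volume elements $d\eta$ and $d\zeta$ are both proportional to $dz/\det\Sigma(z)$. By Theorem \ref{thm:DY}, the prior density of $z$ on $\cT_J$ is proportional to $e^{\langle\gamma,\zeta\rangle-\lambda'\chi}/\det\Sigma$, for some $\gamma$ and $\lambda'$. In case (1), this has Gaussian form. In cases (2)--(4), it is respectively
\begin{equation}\label{eq:priors}
(1-|z|)^{\lambda'-|\gamma|-1}\prod_{i\neq o} z_i^{\gamma_i-1},\qquad
e^{-\lambda'|z|}\prod_{i\neq o} z_i^{\gamma_i-1},\qquad
(1+|z|)^{-\lambda'-|\gamma|-1}\prod_{i\neq o} z_i^{\gamma_i-1},
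\end{equation}
where $|\gamma|=\sum_{i\ne o}\gamma_i$.

\medskip\noindent\emph{Step 5: the prior is not truncated.} We show that $\cT_J=\cM$. Set $\zeta_o=0$. For cells $i\ne j$, let $g$ be the map which merges them, and let $w=\zeta_i-\zeta_j$. On $\cM$, the gradient of $w$ for the metric $\Sigma^{-1}$ is a nonzero multiple of $e_i-e_j$. On $\cT_J$, the form $dw$ thus vanishes on the horizontal space. By Lemmas \ref{lem:suff} and \ref{lem:indep}, $w(\Theta)$ is independent of $g\Theta$.

On each fiber of $g$ in $\cM$, the function $w$ is strictly monotone. Its range is $\R$, except in case (4) with $o\in\{i,j\}$, where it is a fixed half-line. So $(g,w)$ maps $\cM$ diffeomorphically onto a product. By independence, the support of $\Pi_J$ in $\cM$ is a product set in these coordinates. Its interior is then a product set too, and by convexity that interior is $\cT_J$.

Suppose $\cT_J\ne\cM$. Then $\cT_J$ has a boundary point in $\cM$. The largest open ball in $\cT_J$ around a sufficiently close interior point has some $\theta^*\in\cM\setminus\cT_J$ on its boundary. Let $n$ be the normal to the ball at $\theta^*$. It is a nonconstant vector in $\R^J$, so $\langle n,e_i-e_j\rangle\ne0$ for at least three pairs $\{i,j\}$.

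The hyperplanes $\ker dw(\theta^*)$ of different pairs are distinct, being orthogonal complements of distinct lines. For one of the three pairs, therefore, $\ker dw(\theta^*)\neq n^\perp$. For that pair, both the fiber of $g$ and the level set of $w$ through $\theta^*$ enter the ball. Since $\cT_J$ is a product set, $\theta^*\in\cT_J$, a contradiction.

Integrability on $\cM$ now shows that $z$ has a Gaussian, Dirichlet, product gamma or inverted Dirichlet law, with positive parameters as stated. The last of these is the law of a vector of independent gamma variables divided by a further independent one, of shape $\lambda=\lambda'+1$.

\medskip\noindent\emph{Step 6: passing between partitions.} Let $J\po J'$. By Step 2, the matrix $C$ at $J$ is obtained from that at $J'$ by summing over blocks. Each of the four forms is preserved by this operation. The constants $a$ and $\rho$ are unchanged, and $b$ and $K$ are summed. In cases (3) and (4), the distinguished cell of $J$ is the one containing the distinguished cell of $J'$.

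All these data can be read off from $C$. Since $D$ is directed, the same case therefore holds for all partitions with at least four cells. In cases (3) and (4), the distinguished cells generate an ultrafilter. Each of the four families of priors is closed under the corresponding aggregation, with additive shape or mean parameters and unchanged $\lambda$. Projectivity of the priors thus gives the processes in the statement. Projectivity of $S_J$ gives additivity of $Y$ and shows that $M$ does not depend on $J$.

\medskip\noindent\emph{Step 7: the converse.} The four sampling models and their priors satisfy \eqref{eq:proj} by their standard aggregation properties, and they are regular. A sample of size $n$ adds the sum of the observed $Y$ to $\alpha$, or in case (1) to $\lambda\,\E Z$. In cases (1), (3) and (4), it also adds $n$ to $\lambda$. These updates commute with aggregation, which is \eqref{eq:pp}.\qed

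\end{document}
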